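# Covariate splits and false optima in mixtures of linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of linear mixed models are often fitted by splitting components until no split helps. We ask whether such a search can stop at a wrong answer. Suppose that the model is correctly specified, that the mixing weights are softmax functions of continuous covariates, and that the true components respond differently to these covariates, in one of three senses made precise below. We prove that, with probability one, a fit gives the true distribution if and only if it is a stationary point of the population likelihood after its components are split along one random soft hyperplane. Every wrong fit is also improved by an arbitrarily small split of one component. The response dimension and the numbers of true and fitted components are arbitrary, and no separation is assumed. We deduce a split-and-merge procedure which, with probability tending to one, either exceeds prescribed bounds on the fit or returns the true number of components with efficient estimates. For normal covariates and gating slopes in convex position, we also give a population splitting algorithm that converges to the truth almost surely.

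## 1 Introduction

Mixtures of linear mixed models (MLMMs) cluster units on which repeated measurements are taken. Tan and Nott (2014) let the mixing weights depend on covariates, as in a mixture of experts (Jacobs *et al.*, 1991). Their greedy algorithm starts from one component, splits components using random partitions, and stops when no split improves the fit. It found nearly the right number of clusters in their simulations, but they gave no guarantee that it avoids false optima. We show that the covariates in the weights can supply such a guarantee.

There are four results, all for correctly specified models with continuous covariates.

1. In each of three settings listed in Section 2, one random split on the covariates makes any wrong fit non-stationary. Global optimality can therefore be decided from one population gradient.
2. When the true gating slopes are in convex position, a local split of one component gains a definite amount at every inaccurate fit in a compact parameter set, however many components it has.
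3. If in addition the covariates are normal, random splits, EM steps for the experts and concave updates of the weights converge to the truth at the population level.
4. In all three settings, a sample version of the gradient test, followed by merges, asymptotically selects the true number of components whenever the search stays within prescribed bounds.

Splitting has long been used to escape local optima (Ueda *et al.*, 2000; Verbeek *et al.*, 2003). Duplicating a component preserves stationarity, so its analysis has relied on second derivatives (Fukumizu *et al.*, 2002). Li and Barron (1999) proved convergence of a greedy method that searches globally for each new component. Wang and Yang (2024) proved that the variational lower bound selects the right number of components when it is maximized globally.

Less is known about the optima that local methods reach. Jin *et al.* (2016) found bad local maxima for equally weighted normal mixtures. With free weights and known variance, Balanov and Bendory (2026) proved global convergence of EM in one dimension, and Zhou *et al.* (2025) treated well-separated components in higher dimensions. For mixtures of experts, Makkuva *et al.* (2019) used spectral methods with normal inputs, Liao and Kyrillidis (2025) assumed orthonormal true parameters, and Candocia *et al.* (2026) assumed well-separated Gaussian gates. We know of no earlier result that characterizes the true mixture of experts by first-order conditions for any number of overlapping multivariate components.

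Several of our tools are borrowed. Detecting a conditional moment with one random weight function is due to Bierens (1990) and Stinchcombe and White (1998). Sending a covariate to infinity to isolate a subpopulation is a device from econometrics (Chamberlain, 1986). We also use the gradient function of Lindsay (1983). Gan and Jiang (1999) proposed testing whether a root of the likelihood equation is the global one. Such a test needs a proof that false roots violate the tested identity, and that proof is the main work here.

Section 2 gives the model and Section 3 the splits and the main theorem. Section 4 completes its proof. Section 5 treats greedy algorithms, Section 6 the number of components, and Section 7 concludes.

## 2 Mixtures of linear mixed models

A unit has covariates $u\in\mathbb R^d$, a design $x=(X,S_0,\dots,S_J)$ independent of $u$, and a response $y$ whose dimension $m$ may depend on $x$. An *expert* is a density

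$$f_\theta=N\Big(X\beta,\;S_0+\sum_{l=1}^J\sigma_l^2S_l\Big),\qquad \theta=(\beta,\sigma^2)\in\mathbb R^p\times(0,\infty)^J. \tag{1}$$

This is a linear mixed model with its unit-level random effects integrated out. A random effect shared by a whole cluster is conditioned on and absorbed into $\beta$. The case $J=0$ is that of known covariance.

We make the following standing assumptions.

- The dimensions and entries of the design are bounded. Each $S_l$ is positive semidefinite, and the eigenvalues of $\sum_{l=0}^J S_l$ are bounded away from zero.
- With positive probability, $X$ has full column rank and $S_1,\dots,S_J$ are linearly independent.
- The support of $u$ has non-empty interior, and $Ee^{r_0|u|}<\infty$ for some $r_0>0$.

A *fit* is a finite list $G=(w_j,\delta_j,\theta_j)_{j\le k}$ with $w_j>0$. Writing $f_j=f_{\theta_j}$, its conditional density is

$$p_G=\sum_{j=1}^k p_j(u)f_j,\qquad p_j(u)=\frac{w_je^{\delta_j^Tu}}{\sum_l w_le^{\delta_l^Tu}}. \tag{2}$$

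The data come from a fit $G^*$ with $k^*$ distinct experts $f_a^*$, gates $p_a^*$ and density $p^*$. Let $L(G)=E\log p_G$, and let $D(G)=L(G^*)-L(G)$ be the Kullback–Leibler divergence. The log-likelihood of $n$ independent units is $\ell_n(G)$. We work with these likelihoods, and do not analyse the factorized variational bound of Tan and Nott.

We consider three settings.

**A. General designs.** The experts are as in (1). The true gating slopes $\delta_a^*$ are distinct, and each is a vertex of their convex hull.

**B. Known covariance.** The design is fixed and $J=0$. The $\delta_a^*$ are distinct.

**C. Regression experts.** The design is fixed, $S_0=0$, and the mean in (1) is replaced by $X(\beta+\Gamma u)$, with the matrix $\Gamma$ included in $\theta$. The true $\Gamma_a^*$ are distinct, and the support of $u$ is $\mathbb R^d$. The true gates are unrestricted.

The condition in A holds if the slopes are affinely independent, or distinct and of equal length. Setting B allows any number of components with a single covariate. In A and B the support of $u$ may be a small ball on which no cluster dominates. Setting C with $X=S_1=1$ and $J=1$ is the standard Gaussian mixture of experts, and it includes mixtures of linear regressions as true models.

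Below, $c$ and $C$ denote positive constants that may change from line to line. We often use the fact that distinct normal densities are linearly independent, even with polynomial coefficients.

## 3 Splitting on the covariates

For $\omega=(\Delta_0,\Delta)\in\mathbb R^{1+d}$ let

$$h_\omega(u)=\{1+\exp(-\Delta_0-\Delta^Tu)\}^{-1}.$$

The *covariate split* $G^\omega$ adds to $G$ a copy $(w_je^{\Delta_0},\delta_j+\Delta,\theta_j)$ of every component. The copy has gate $p_jh_\omega$ and the original now has gate $p_j(1-h_\omega)$. Each cluster is thus partitioned by the same soft hyperplane, and the fitted density does not change.

Let $q_j=p_jf_j/p_G$ be the posterior probability of component $j$, and put

$$e_j=\big(q_j-p_j,\;q_j\nabla_\theta\log f_j\big),\qquad T(G,\omega)=\sum_j\big|E\{h_\omega(u)e_j\}\big|.$$

The vector $E\{h_\omega e_j\}$ is the gradient of $L$ at $G^\omega$ with respect to the log weight and expert parameter of the $j$th copy. Since $|e_j|\le C(1+|y|^2+|u|^2)$, all moments of $e_j$ are finite.

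We also consider splitting one component. Scale the weights to sum to one. An *$r$-split* adds one component, with weight less than $r$ and with $(\delta,\theta)$ at distance less than $r$ from some $(\delta_j,\theta_j)$.

**Theorem 1.** *Assume A, B or C, and let $G$ be any fit. If $p_G=p^*$, then $G^\omega$ is stationary for every $\omega$. If $p_G\ne p^*$, then*

*(a) $T(G,\omega)>0$, so that $G^\omega$ is not stationary, for Lebesgue-almost every $\omega$;*

*(b) for every $r>0$, some $r$-split of $G$ strictly increases $L$.*

The first assertion holds because $G^\omega$ then maximizes $L$. A partition that ignores the covariates corresponds to $\Delta=0$ and leaves every stationary point stationary.

Part (a) needs some condition on the truth. If the experts are $N(\theta,I)$ and all true slopes are equal, then $y$ is independent of $u$. The one-component fit at $Ey$ then has $T(G,\omega)=0$ for all $\omega$.

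Call $G$ *conditionally stationary* if $E(e_j\mid u)=0$ almost surely for every $j$. The following lemma reduces both parts of the theorem to this property.

**Lemma 1.** *If (a) or (b) fails for $G$, then $G$ is conditionally stationary.*

*Proof.* Suppose (a) fails, and let $e$ be a coordinate of some $e_j$. For fixed $\Delta$, the function $\Delta_0\mapsto E(h_\omega e)$ is real analytic, because the logistic function is bounded and holomorphic on a strip. By Fubini's theorem it vanishes identically for all $\Delta$ in a set of positive measure.

Its derivative is the convolution of the logistic density with the signed measure $E\{e\,1(-\Delta^Tu\in\cdot)\}$. The logistic characteristic function has no zeros, so this measure is zero. Hence $E\{e\exp(i\Delta^Tu)\}=0$ on a set of $\Delta$ of positive measure. This function of $\Delta$ is real analytic by the exponential moment assumption. It therefore vanishes everywhere, and $E(e\mid u)=0$.

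Suppose (b) fails. Adding the component $(\epsilon w_j,\delta_j+\Delta,\theta)$ changes $L$ by

$$E\log\big(1+\epsilon e^{\Delta^Tu}q_jf_\theta/f_j\big)-E\log\big(1+\epsilon e^{\Delta^Tu}p_j\big).$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. Fatou's lemma and the inequality $s\ge1+\log s$ give

$$R_j(\Delta,\theta):=E\big[e^{\Delta^Tu}\{q_j-p_j+q_j\log(f_\theta/f_j)\}\big]\le0 \tag{3}$$

for all small $\Delta$ and all $\theta$ near $\theta_j$. But $\sum_jR_j(\Delta,\theta_j)=0$, since the $q_j$ and the $p_j$ both sum to one. So each $R_j(\Delta,\theta_j)$ is zero, and $\theta_j$ is a local maximizer of $R_j(\Delta,\cdot)$. These two facts give $E(e^{\Delta^Tu}e_j)=0$ for all small $\Delta$. Uniqueness of Laplace transforms completes the proof. ∎

## 4 Conditionally stationary fits

Theorem 1 follows from Lemma 1 and the next result.

**Proposition 1.** *Under A, B or C, every conditionally stationary fit has $p_G=p^*$.*

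### 4.1 Two lemmas

The first lemma shows that it is enough to find the true experts.

**Lemma 2.** *If $E(f_a^*/p_G\mid u)\le1$ almost surely for every $a$, then $p_G=p^*$. This applies if $G$ is conditionally stationary and every $f_a^*$ is a fixed convex combination of the $f_j$.*

*Proof.* Multiplying by $p_a^*(u)$ and summing gives $E(p^*/p_G)\le1$. However,

$$E(p^*/p_G)=1+E\int(p^*-p_G)^2/p_G\,dy.$$

For the second assertion, $E(q_j\mid u)=p_j$ says that $E(f_j/p_G\mid u)=1$. ∎

The second lemma concerns data from a single expert $f_*=N(\mu_*,\Sigma_*)$ of the form (1). Let $\dot f_\theta$ be the derivative of $f_\theta$ in the direction

$$v(\theta)=\big(\beta_*-\beta,\;2(\sigma_*^2-\sigma^2)\big).$$

For a compactly supported probability measure $M$ on the expert parameters, put

$$f_M=\int f_\theta\,dM,\qquad \dot f_M=\int\dot f_\theta\,dM,\qquad I_*(M)=E_x\int f_*\,\frac{\dot f_M}{f_M}\,dy.$$

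For measures on a fixed compact set, $|\dot f_M|/f_M\le C(1+|y|^2)$, so $I_*$ is weakly continuous. We write $I_a$ when $f_*=f_a^*$.

**Lemma 3.** *$I_*(M)\ge0$, with equality only if $f_M=f_*$ for almost every design.*

*Proof.* Fix $x$ and write $f_\theta=N(\mu,\Sigma)$. Along $v(\theta)$ the mean and covariance have derivatives $\mu_*-\mu$ and $2(\Sigma_*-\Sigma)$. Since $\Sigma\nabla_y f_\theta=-(y-\mu)f_\theta$,

$$\dot f_\theta=\operatorname{div}\{(\Sigma_*-\Sigma)\nabla_y f_\theta-(\mu_*-\mu)f_\theta\}=\operatorname{div}\{\Sigma_*\nabla_y f_\theta+(y-\mu_*)f_\theta\}.$$

The last operator does not involve $\theta$. With $\lambda=\log(f_M/f_*)$ it follows that $\dot f_M=\operatorname{div}(f_M\Sigma_*\nabla_y\lambda)$. As $|\nabla_y\lambda|\le C(1+|y|)$, integration by parts gives

$$I_*(M)=E_x\int f_*\,(\nabla_y\lambda)^T\Sigma_*\nabla_y\lambda\,dy.$$

This vanishes only if $\lambda$ is constant in $y$, and the constant must be zero. ∎

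The calculation is the classical dissipation of relative entropy along the Ornstein–Uhlenbeck flow. Chen *et al.* (2020, Corollary 3) proved the corresponding uniqueness of stationary points for equal weights and known covariance. What matters here is that $v(\theta)$ is the same for every design.

### 4.2 Setting A

We first show that, under A or B, the equations

$$E_x\int e_j\,p^*\,dy=0 \tag{4}$$

hold at every $u\in\mathbb R^d$, including points outside the support. Let $u$ be complex, with imaginary part so small that $|\delta^T\operatorname{Im}u|\le\pi/3$ for every true or fitted slope $\delta$. A sum of terms with arguments in $[-\pi/3,\pi/3]$ has modulus at least half the sum of their moduli. Hence $p_j$, $p_a^*$ and $q_j$ are holomorphic and bounded by 2, uniformly in $(x,y)$. The left side of (4) is therefore real analytic in $u$. It vanishes on the support of $u$, which has interior points, so it vanishes everywhere.

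Fix $a$ and choose $\tau$ with $\tau^T\delta_a^*>\tau^T\delta_b^*$ for all $b\ne a$. Put $u=t\tau$ and let $t\to\infty$. Then $p_a^*\to1$, and each $p_j$ has a limit $\bar w_j$. Let $M$ put mass $\bar w_j$ at $\theta_j$. Dominated convergence in (4) gives

$$E_x\int f_a^*\,\frac{\bar w_j\nabla_\theta f_j}{f_M}\,dy=0\qquad\text{for every }j.$$

Taking inner products with $v(\theta_j)$ and summing gives $I_a(M)=0$. By Lemma 3,

$$\sum_j\bar w_jf_j=f_a^*. \tag{5}$$

Under A such a $\tau$ exists for every $a$, and Lemma 2 applies. ∎

### 4.3 Setting B

By sufficiency and a linear change of variables we may take $f_\theta(y)=\phi(y-\theta)$, where $\phi$ is the standard normal density on $\mathbb R^p$. Choose $\tau$ and the labels so that $\tau^T\delta_1^*>\dots>\tau^T\delta_{k^*}^*$, and translate so that $\theta_1^*=0$. Put $u=t\tau$. By (5) with $a=1$, we have $p_G\to\phi$, and $p_G\ge\phi/2$ for large $t$.

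Let $\Lambda$ be the set of fitted means. By Lemma 2 it suffices to show that $\Lambda$ contains every true mean. Suppose not, and let $\vartheta=\theta_a^*$ be the missing mean of smallest index. Write

$$p^*-p_G=\sum_\xi c_\xi(t)f_\xi,$$

where $\xi$ runs over the distinct true and fitted means. Then $N(t)=\max_\xi|c_\xi(t)|\ge p_a^*(t\tau)>0$. Along a subsequence, $c_\xi(t)/N(t)\to c_\xi$, and these limits are not all zero. Every other missing mean has a coefficient that is $o(p_a^*)$. So $c_\xi=0$ outside $\Lambda\cup\{\vartheta\}$.

Equations (4) say that

$$\int(p^*-p_G)\frac{f_\zeta}{p_G}\,dy=0,\qquad\int y\,(p^*-p_G)\frac{f_\zeta}{p_G}\,dy=0\qquad(\zeta\in\Lambda).$$

Divide by $N(t)$ and use $f_\xi f_\zeta/\phi=e^{\xi^T\zeta}f_{\xi+\zeta}$. Dominated convergence gives

$$\sum_\xi c_\xi e^{\xi^T\zeta}=0,\qquad\sum_\xi c_\xi(\xi+\zeta)e^{\xi^T\zeta}=0\qquad(\zeta\in\Lambda). \tag{6}$$

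Subtracting $\vartheta+\zeta$ times the first equation from the second removes the missing mean:

$$\sum_{\xi\in\Lambda}c_\xi(\xi-\vartheta)e^{\xi^T\zeta}=0\qquad(\zeta\in\Lambda).$$

The matrix $(e^{\xi^T\zeta})_{\xi,\zeta\in\Lambda}$ is invertible, being the Gram matrix of the $f_\xi$ in $L^2(dy/\phi)$. Hence $c_\xi=0$ on $\Lambda$. The first equation in (6) then gives $c_\vartheta=0$, a contradiction. ∎

### 4.4 Setting C

Here (4) holds for every $u$ by continuity and full support. Put $u=t\tau$ and let $t\to\infty$, so that the mean of an expert moves with velocity $X\Gamma\tau$. Choose $\tau$ so that distinct true or fitted matrices $\Gamma$ give distinct velocities.

Call a quantity *negligible* if it is $O(e^{-Nt})$ for every $N$. We use the following fact, which applies to all the gates and to rational functions of them.

(F) A ratio of finite sums of real exponentials in $t$ is either identically zero or asymptotic to a non-zero multiple of $e^{\kappa t}$ for some real $\kappa$.

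Let $\mathcal H_j$ be the span of the constant function and the scores of $f_j$ for $\beta$ and $\sigma^2$. Write $f_j=N(\mu_j,\Sigma_j)$. Because $S_0=0$, the space $\mathcal H_j$ contains $Q_j=(y-\mu_j)^T\Sigma_j^{-1}(y-\mu_j)$. Equations (4) give

$$\sum_ap_a^*\int q_jHf_a^*\,dy=p_j\int Hf_j\,dy\qquad(H\in\mathcal H_j). \tag{7}$$

*Step 1: every fitted velocity is a true velocity.* If that of component $j$ is not, then $Q_j\ge2m$ outside an event of negligible probability. With $H=Q_j-2m$, the left side of (7) has negligible negative part, while the right side is $-mp_j$. This contradicts (F).

Let $C_a$ be the set of fitted components with the velocity of $f_a^*$, and call $a$ *matched* if $C_a$ is non-empty. For matched $a$ put

$$\pi_j=\frac{p_j}{\sum_{l\in C_a}p_l}\quad(j\in C_a),\qquad \bar p=\sum_{j\in C_a}\pi_jf_j,\qquad f=f_a^*.$$

We translate $y$ by $tX\Gamma_a^*\tau$, so that $f$ and the $f_j$ with $j\in C_a$ do not depend on $t$.

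For a small enough $c_0>0$, on $|y|\le c_0t$ we have $p_lf_l/(p_jf_j)\le e^{-ct^2}$ whenever $j\in C_a$, $l\notin C_a$ and $t$ is large. The remaining region has negligible probability under $f$. So in integrals of polynomials against $f$ we may, with negligible error, replace $q_j$ by $\pi_jf_j/\bar p$ for $j\in C_a$, and by zero for other $j$. Applying this to every matched expert turns (7) into

$$p_a^*\pi_j\int\frac{f_jHf}{\bar p}\,dy-p_j\int Hf_j\,dy=-U_j(H)+\text{negligible}\qquad(j\in C_a), \tag{8}$$

where

$$U_j(H)=\sum_{b\text{ unmatched}}p_b^*\int q_jHf_b^*\,dy.$$

Let $\epsilon(t)$ be the total weight of the unmatched true experts. Their means are at distance of order $t$ from all fitted means. Therefore, for each fixed $H$,

$$\sum_jU_j(1)=\epsilon,\qquad |U_j(H)|\le Ct^2\epsilon,\qquad U_j(Q_j)\ge ct^2U_j(1)-\text{negligible}. \tag{9}$$

*Step 2: if $a$ is matched and $t^2\epsilon/p_a^*\to0$, then the limits of the $\pi_j$ are concentrated on components with $\theta_j=\theta_a^*$.* Divide (8) by $p_a^*$, take $H$ to be a score, and let $t\to\infty$. As in (5), Lemma 3 gives $\lim\bar p=f$. The claim follows from linear independence.

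If every true expert is matched, then $\epsilon=0$, and Step 2 and Lemma 2 finish the proof.

*Step 3: every true expert is matched.* Suppose $\epsilon>0$. By (9) there are a component $i$ and a sequence $t\to\infty$ along which $U_i(Q_i)\asymp t^2\epsilon$. Let $i\in C_a$.

By (7), $U_i(Q_i)\le mp_i$. Summing (8) over $C_a$ with $H=1$ gives $\sum_{j\in C_a}p_j=p_a^*+O(\epsilon)$. Hence $\rho=\epsilon/p_a^*$ is $O(t^{-2})$ along the sequence. By (F), $\rho$ decays exponentially, so Step 2 applies to $a$. With $g=\bar p-f$, equation (8) becomes

$$\pi_j\int\frac{f_jHg}{\bar p}\,dy=\frac{U_j(H)}{p_a^*}+O(\rho). \tag{10}$$

Write $\bar p=(1-\alpha)f+\psi$, where $\psi$ collects the terms with $f_j\ne f$. By Step 2, $\alpha\to0$. Let $\|s\|^2=\int s^2/\bar p\,dy$, and note that $\|f\|$ is bounded. Use (10) with $H=1$ and an index $j$ such that $f_j=f$ and $\lim\pi_j>0$. This gives

$$\|g\|^2=-\int fg/\bar p\,dy=O(\rho).$$

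Since $g=\psi-\alpha f$, linear independence gives $\alpha\le C\int|g|\,dy\le C\|g\|$. Thus $\|\psi\|^2=O(\rho)$ as well. We claim that

$$\int(\psi+|g|)\frac{|g|}{\bar p}(1+|y|^2)\,dy=O(t\rho). \tag{11}$$

On $|y|^2\le Nt$ this follows from the Cauchy–Schwarz inequality. Elsewhere the integrand is at most $C\bar p(1+|y|^2)$. Normal tails make that contribution $O(\rho)$ when $N$ is large enough.

Now take $j=i$ and $H=Q_i$ in (10). The right side is of exact order $t^2\rho$ along the sequence. If $f_i\ne f$, then $\pi_if_i\le\psi$, so the left side is $O(t\rho)$ by (11). This is impossible.

If $f_i=f=\bar p-g$, then by (11) the left side is $\pi_i\int Q_ig\,dy+O(t\rho)$. Hence $\rho^{-1}\pi_i\int Q_ig\,dy\asymp t^2$ along the sequence. This quantity is a rational function of the gates, which contradicts (F). ∎

## 5 Greedy algorithms

### 5.1 Splitting one component at a time

The gain in Theorem 1(b) might shrink as components accumulate. In setting A this cannot happen at inaccurate fits with bounded parameters.

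**Theorem 2.** *Assume A. Let $\Omega$ be a compact set of values of $(\delta,\theta)$, and let $r>0$.*

*(a) For each $\eta>0$ there is $c>0$ such that every fit with components in $\Omega$ and $D(G)\ge\eta$ has an $r$-split that raises $L$ by at least $c$. The constant does not depend on the number of components.*

*(b) Let $\lambda_n=o(n)$. Consider the fits with components in $\Omega$ for which no $r$-split raises $\ell_n$ by more than $\lambda_n$. The supremum of $D(G)$ over these fits, taken as zero if there are none, tends to zero almost surely.*

So a population search that takes the best $r$-split reaches accuracy $\eta$, or leaves $\Omega$, in a bounded number of rounds. Part (b) covers the BIC stopping rule.

*Proof.* Decrease $r$ so that the closed $r$-neighbourhood $\Omega'$ of $\Omega$ lies in the parameter space. Regard a fit as a probability measure on the points $\zeta=(\delta,\theta)$. Extend (2) to all probability measures on $\Omega'$ by replacing sums with integrals. Since $|\log p_G|\le C(1+|y|^2)$, the function $L$ is weakly continuous.

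Let $G$ be a probability measure on $\Omega$. Suppose that $L(G)$ cannot be increased by adding an atom of mass less than $r$ at distance less than $r$ from its support. We show that $p_G=p^*$. Put

$$p_\zeta=\frac{e^{\delta^Tu}}{\int e^{\delta^Tu}\,dG},\qquad q_\zeta=\frac{p_\zeta f_\theta}{p_G},$$

and define $e_\zeta$ and $R_\zeta$ as in Section 3. Both $p_\zeta$ and $q_\zeta$ integrate to one under $G$. So the expectations in (3) are finite for $G$-almost every $\zeta$, inequality (3) holds for these $\zeta$, and $\int R_\zeta(\Delta,\theta)\,dG=0$.

As in Lemma 1, for each small $\Delta$ we get $E(e^{\Delta^Tu}e_\zeta)=0$ for $G$-almost every $\zeta$. Hence, for every bounded measurable vector function $b$,

$$E_x\int\Big\{\int b(\zeta)^Te_\zeta\,dG\Big\}p^*\,dy=0 \tag{12}$$

for almost every $u$. The analytic continuation of Section 4.2 extends (12) to every $u$.

Choose $\tau$ as in Section 4.2 for the true expert $a$. Let $M_t$ be the law of $\theta$ under $p_\zeta(t\tau)G(d\zeta)$, and let $M$ be a weak limit along a sequence $t\to\infty$. Taking $b=(0,v(\theta))$ and $u=t\tau$ in (12) gives $I_a(M)=0$ in the limit. So $f_M=f_a^*$.

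Next fix $u_0$, and take $b=(p_\zeta(t\tau)/p_\zeta(u_0),0)$ and $u=u_0$. Then (12) reads $E(f_{M_t}/p_G\mid u_0)=1$. Fatou's lemma gives $E(f_a^*/p_G\mid u_0)\le1$, and Lemma 2 gives $p_G=p^*$.

If (a) fails, there are fits $G_i$ with $D(G_i)\ge\eta$ whose best gains tend to zero. A subsequence converges weakly to some $G$ with $D(G)\ge\eta$. By the above, $G$ is improved by adding an atom near a point of its support. That point is a limit of atoms of the $G_i$. For large $i$ the same addition is therefore an $r$-split of $G_i$, and its gain has a positive limit. This contradiction proves (a).

The probability measures on $\Omega'$ form a compact metric space, and $\log p_G$ is continuous on it with an integrable envelope. Hence $\ell_n/n\to L$ uniformly, almost surely (van der Vaart, 1998, Example 19.8). Part (b) now follows from (a). ∎

### 5.2 Convergence with normal covariates

For normal covariates we can dispense with the bound on the slopes. Let $\Theta$ be a compact box of expert parameters containing the true ones. Draw $\omega_1,\omega_2,\dots$ independently from a positive density on $\mathbb R^{1+d}$. After $t$ rounds there are soft cells

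$$\chi_z(u)=\prod_{i\le t}h_{\omega_i}(u)^{z_i}\{1-h_{\omega_i}(u)\}^{1-z_i},\qquad z\in\{0,1\}^t,$$

and $2^t$ experts. The fitted density is $\sum_z\chi_z(u)\sum_jw_{zj}f_j$, where each $w_{z\cdot}$ is a probability vector. This is of the form (2). Let $q_j$ be the posterior probability of expert $j$, summed over cells.

Start from any one expert in $\Theta$. Each round, with its own $\omega$, has three steps.

1. Make the covariate split, duplicating every cell and every expert.
2. Make an EM update of the experts. The two copies of expert $j$ maximize $E(h_\omega q_j\log f_\theta)$ and $E\{(1-h_\omega)q_j\log f_\theta\}$ over $\Theta$.
3. Maximize $L$ over all the weights $w_{zj}$. This problem is concave.

**Theorem 3.** *Assume A, with $u$ non-degenerate normal. The fits $G_t$ of this algorithm satisfy $D(G_t)\to0$ almost surely.*

*Proof.* No step decreases $L$. Fix $a$, and let $\iota_t$ be the minimum of $I_a(M)$ over probability measures $M$ on the experts present after round $t$.

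In Step 2 of the next round, one option is to move each $h_\omega$-copy to $\theta_j+\epsilon v(\theta_j)$. This point lies in $\Theta$ for $0\le\epsilon\le1/2$. The EM inequality, Taylor's theorem and $\sum_jq_j=1$ show that the gain is at least

$$\epsilon E\big[h_\omega\{\iota_tp_a^*-C(1-p_a^*)\}\big]-C\epsilon^2, \tag{13}$$

with $C$ independent of the fit.

Let $V$ be the covariance of $u$. As $\Delta_0\to-\infty$, the law of $u$ reweighted by $h_\omega$ tends to $N(Eu+V\Delta,V)$. Take $\Delta=sV^{-1}\tau$, with $\tau$ as in Section 4.2 and $s$ large. The reweighted mean of $p_a^*$ is then arbitrarily close to one.

So for each $\eta>0$ there are a non-empty open set of $\omega$ and a value of $\epsilon$ for which (13) exceeds a positive constant whenever $\iota_t\ge\eta$. Since $L$ is bounded above, the conditional Borel–Cantelli lemma gives $\iota_t\to0$ almost surely. By Lemma 3 and weak compactness, the minimizing measures $M_{a,t}$ satisfy $f_{M_{a,t}}\to f_a^*$ in probability under the law of $(x,y)$.

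It remains to approximate the gates. Fix a sequence $(\omega_i)$ that is dense, as almost every sequence is. Given $u$, let $Z_i$ be independent Bernoulli variables with means $h_{\omega_i}(u)$. Averaging the $Z_i$ along a subsequence with $\omega_i\to\omega$ recovers $h_\omega(u)$. Doing so for countably many $\omega$ shows that $u$ is almost surely a function of $(Z_i)$.

Put $\gamma_{az}=E\{p_a^*(u)\mid(Z_1,\dots,Z_t)=z\}$. Martingale convergence, followed by conditioning on $u$, gives $\sum_z\chi_z(u)\gamma_{az}\to p_a^*(u)$ in $L^1$.

The weights $w_{z\cdot}=\sum_a\gamma_{az}M_{a,t}$ therefore give densities converging to $p^*$ in probability. Their logarithms are bounded in modulus by $C(1+|y|^2)$, so their divergences tend to zero. Step 3 does at least as well. ∎

## 6 Selecting the number of components

We return to all three settings. Fits are identified if they differ by relabelling, by a common factor in the weights, or by a common shift of the slopes. Let $\mathcal G$ be the fits with at most $K$ components, all in a compact set $\Omega$. We assume that $K\ge k^*$ and that the true components lie in the interior of $\Omega$.

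Let $T_n$ be $T$ with expectations replaced by sample means. A fit *passes* if $T_n(G,\omega)\le n^{-1/4}$, where $\omega$ is drawn afresh from a fixed Lebesgue density.

A *merged version* of $G$ is formed by partitioning its components into groups and keeping one expert from each group. Its gates are fitted by multinomial regression of the pooled probabilities $\sum_{j\in\text{group}}p_j(u_i)$ on the $u_i$. Gradient flows below use log weights, with $w_1=1$ and $\delta_1=0$.

The procedure is as follows.

1. Start from any fit, for example one with a single component.
2. If the current fit is outside $\mathcal G$, give up. If it passes, go to Step 3. Otherwise replace it by $G^\omega$, improve it by any method, and repeat this step.
3. Run the gradient ascent flow of $\ell_n$ from each merged version. Test each limit that exists and lies in $\mathcal G$. Among those that pass, return one with fewest components.

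**Theorem 4.** *Assume A, B or C. There is an asymptotically efficient root $\hat G_n$ of the $k^*$-component likelihood equations such that, with probability tending to one, the procedure either gives up in Step 2 or returns $\hat G_n$.*

*Proof.* Compactify $\mathcal G$ by scaling the weights to sum to one and allowing zero weights. The functions $\log p_G$ and $h_\omega e_j$ are continuous in $(G,\omega)$ and have integrable envelopes. So $D$ and $T$ are continuous, and $T_n\to T$ uniformly on $\mathcal G$ and on compact sets of $\omega$.

*Wrong fits do not pass.* For each $\eta>0$,

$$\sup_{G\in\mathcal G:\,D(G)\ge\eta}P_\omega\{T(G,\omega)\le s\}\to0\qquad(s\downarrow0).$$

Otherwise compactness and Fatou's lemma would give a limiting fit with $D(G)\ge\eta$ and $P_\omega\{T(G,\omega)=0\}>0$. This is contrary to Theorem 1(a). The number of tests is bounded in terms of $K$, and each uses a fresh $\omega$. Hence the largest divergence among the fits that pass tends to zero in probability.

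*The efficient root passes.* Suppose that a directional derivative of $p_G$ vanishes at $G^*$. By linear independence, the derivatives of every expert and every gate vanish. The assumptions on $x$ and $u$ then force the direction to be zero. So the Fisher information is non-singular.

Standard likelihood theory now applies (van der Vaart, 1998, Section 5.6). With probability tending to one, $\ell_n$ is strongly concave on a fixed ball about $G^*$ and has a unique stationary point $\hat G_n$ there. This point is $\sqrt n$-consistent and efficient, and the flow started in a fixed smaller ball converges to it.

At $G^*$ we have $E(h_\omega e_j)=0$, and near $G^*$ the function $e_j$ is Lipschitz in $G$ with an integrable constant. Hence $T_n(\hat G_n,\omega)=O_P(n^{-1/2})$, so $\hat G_n$ passes with probability tending to one.

*A merge reaches the efficient root.* Take any sequence in $\mathcal G$ with divergence tending to zero, and a subsequential limit $G$. Then $p_G=p^*$. By linear independence, each expert of $G$ with positive weight is a true expert, and the gates of the copies of $f_a^*$ sum to $p_a^*$.

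Group the components accordingly. Assign those with zero limiting weight to any group, and keep from each group an expert with positive limiting weight. The averaged multinomial regression objectives are concave. They converge to a strictly concave function that is maximized at the true gates. Their maximizers therefore converge, and these merged versions tend to $G^*$. Thus, with probability tending to one, if Step 3 is reached then $\hat G_n$ is among its candidates.

Finally, the same limiting argument shows that fits in $\mathcal G$ with at most $k^*$ components and vanishing divergence eventually have exactly $k^*$ components and converge to $G^*$. If they are stationary, they equal $\hat G_n$. So no other candidate is preferred to it. ∎

## 7 Conclusion

A softmax gate allows every cluster to be divided along a hyperplane in the covariates without changing the fitted density. A fit that remains stationary under these divisions must solve the likelihood equations at each covariate value separately. In settings A, B and C, only the true distribution does so. This gives a stopping rule under which a greedy search that stays within its bounds cannot, in large samples, end at a false optimum.

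The results have limits. They require a correctly specified model and covariates whose support has interior, which excludes categorical gating. The constants come from compactness and analytic continuation, and we prove no bound on running time or required sample size. The algorithm of Theorem 3 doubles its experts in each round. Theorems 2 and 4 do not assert that the search stays within its bounds, although the user can see whether it has. It remains open whether distinct gating slopes suffice for general designs with unknown variance components.
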